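\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esssup}{\operatorname{ess\,sup}}

\begin{document}
\title{Decoding Thresholds of LDPC Codes over the $q$-ary Partial Erasure Channel: Scalar Bounds and the Large-Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $q$-ary partial erasure channel (QPEC) either delivers its input or hides it in a random set of $M$ symbols. Cohen and Cassuto studied low-density parity-check (LDPC) codes over this channel through a cardinality-based approximation of density evolution. For $M>q/2$, they bounded the approximate threshold by a number $\eps^*$ that depends on neither $q$ nor $M$. In this paper, we bound the exact threshold from both sides by density evolutions with scalar messages. The bounds hold for all $q$ and $M$ and for every degree-distribution pair, with uniform edge labels, and they also apply to the approximate threshold and to the sum-product threshold. For a fixed pair, the bounds meet as $q\to\infty$, uniformly in $M$, at a continuous function of $\delta=1-\log_qM$. The limit equals $\eps^*$ when $M=q^{1/2+o(1)}$, whereas for $M>q/2$ it equals the threshold $\eps_0$ of the binary erasure channel. Finally, we consider ensembles whose erasure recursion is strictly stable and has a single, non-degenerate critical point, including all regular ensembles with both degrees at least $3$. For these, we show that the threshold is $\eps_0(1+\kappa\delta+o(\delta))$ as $\delta\to0$, with $\kappa\in(0,1)$ given in closed form.
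\end{abstract}

\section{Introduction}

A multi-level memory cell is read by a sequence of measurements. If the sequence is cut short, the reader is left with several candidates for the stored symbol. Cohen and Cassuto \cite{CC} modeled this situation by the \textit{$q$-ary partial erasure channel} (QPEC), which with probability $\eps$ replaces a symbol by a random set of $M$ candidates. They proposed to use GF($q$) low-density parity-check (LDPC) codes on this channel, with a decoder whose messages are sets. The basic question for the designer is how much the decoding threshold gains from the erasures being only partial.

The exact density evolution of this decoder has $2^q-1$ message values, and it depends on the arithmetic of the field. The analysis in \cite{CC} therefore turns to an approximation that tracks only the set cardinalities, and whose accuracy is checked numerically. For $M>q/2$, the threshold of this approximation is proved to be at most the threshold $\eps^*$ of a single-letter recurrence (see also \cite{CC2}). This bound does not depend on $q$ or $M$. For the regular $(3,6)$ ensemble it is about $0.720$, while the threshold $\eps_0$ over the binary erasure channel (BEC) is about $0.429$. Further bounds in \cite{CC} use extremal sumset cardinalities. They too concern the approximation, and they were observed there to loosen as $q$ grows.

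In this work, we determine the threshold over large fields. We fix the degree distributions, take the edge labels to be uniform, and put $\delta=1-\log_qM$. Each of the following results applies to the exact threshold, to the approximate threshold of \cite{CC}, and to the threshold of sum-product decoding.
\begin{enumerate}
\item For all $q$ and $M$, the threshold lies between the thresholds of two density evolutions whose messages are numbers in $[0,1]$ (Theorem \ref{thm:bounds}).
\item As $q\to\infty$, both bounds converge to one continuous function $\eps_\infty(\delta)$, uniformly in $M$ (Theorem \ref{thm:limit}). Hence the cardinality-based approximation is asymptotically exact. The bound $\eps^*$ remains valid down to $M=4^{d_v-1}\sqrt q$, where $d_v$ is the maximal variable degree, and it is the limiting threshold for $M=q^{1/2+o(1)}$. For $M>q/2$, the limiting threshold is $\eps_0$ (Corollary \ref{cor}).
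\item Suppose that the BEC recursion is strictly stable and has a single, non-degenerate critical point. Then the threshold is $\eps_0(1+\kappa\delta+o(\delta))$ as $\delta\to0$, with an explicit $\kappa\in(0,1)$ (Theorem \ref{thm:slope}). This gives the gain over full erasures to leading order as $q\to\infty$, in the entire range $q/2<M<q$.
\end{enumerate}

Work that followed \cite{CC} has considered other partial-erasure models and coding schemes \cite{CRC,Mayer}, and we know of no later improvement of its threshold bounds. Density evolution and stability for non-binary LDPC codes are studied in \cite{BB,RU,LH}, and finite-dimensional bounds for codes over $\mathbb Z_m$ are given in \cite{WKP}. The closest large-alphabet result is that of Tazoe, Kasai and Sakaniwa \cite{TKS}. In their setting the messages are uniformly random subspaces, whose normalized dimensions obey the same piecewise-linear node rules as our limit recursion. QPEC messages are in general neither subspaces nor uniformly distributed, so a different argument is needed. Ours combines Sibson's information of order two \cite{Sibson}, the averaging over dilations familiar from sum-product estimates \cite{TV}, and a chord argument of the kind used by Hirche \cite{Hirche} for binary R\'enyi information combining. The resulting node operations belong to a family introduced by Frank \cite{Frank}.

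The rest of the paper is organized in five sections. Section \ref{sec:model} describes the channel and the decoders. The scalar bounds are derived in Section \ref{sec:bounds}, and their limit is found in Section \ref{sec:limit}. Section \ref{sec:slope} gives the expansion around the BEC threshold, and Section \ref{sec:conc} concludes.

\section{The Channel, the Codes and the Decoders}
\label{sec:model}

\subsection{Channel model}

Let $q$ be a prime power and $2\le M\le q$. On input $x\in\mathrm{GF}(q)$, the QPEC outputs $\{x\}$ with probability $1-\eps$. With probability $\eps$ a \textit{partial erasure} occurs, and the output is uniform over the sets of cardinality $M$ that contain $x$. A partial erasure still conveys
\begin{equation}
\delta=1-\log_qM
\end{equation}
$q$-ary symbols of information, and the capacity is $1-\eps(1-\delta)$ \cite{CC}.

\subsection{GF($q$) LDPC codes and message passing}

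We fix edge-perspective degree distributions $\lambda(x)=\sum_{i=2}^{d_v}\lambda_ix^{i-1}$ and $\rho(x)=\sum_{i=2}^{d_c}\rho_ix^{i-1}$, where $d_v$ and $d_c$ are the maximal degrees. The edge labels are i.i.d.\ and uniform on the non-zero field elements.

Density evolution at iteration $l$ describes the message leaving the root of a random tree with $l$ levels of check nodes \cite{mct}. The root and the leaves are variable nodes. An internal variable (check) node has $i-1$ children with probability $\lambda_i$ ($\rho_i$). A check node imposes the constraint $x=\sum_jh_jx_j$ between its parent $x$ and its children $x_j$, where the $h_j$ are i.i.d.\ uniform non-zero elements. A uniformly chosen codeword of the tree is transmitted. We refer to the shape of the tree together with the positions of the partial erasures as the \textit{pattern} $\omega$.

In the \textit{set decoder} of \cite{CC}, the check-to-variable (CTV) message is the sumset $\sum_jh_j\mathrm{VTC}_j$ of the incoming variable-to-check (VTC) messages. The VTC message is the intersection of the channel output with the incoming CTV messages. The \textit{cardinality-based} density evolution of \cite{CC} describes a modified process, in which each message is replaced before use by a uniformly random set of the same cardinality that contains the correct symbol. The \textit{sum-product} decoder passes the posterior distribution of each symbol given the observations below it.

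\subsection{Decoding thresholds}

The threshold of a process is the supremum of the $\eps\in[0,1]$ for which its failure probability tends to zero as $l\to\infty$. For the first two processes, failure means that the root message is not a singleton, and the thresholds are denoted by $\eps_{\rm th}$ and $\eps_{\rm th}^{\rm c}$. For sum-product decoding, failure means that the most likely root symbol is wrong, and the threshold is denoted by $\eps_{\rm th}^{\rm sp}$. We write $\eps_\bullet=\eps_\bullet(q,M)$ for any one of the three, and $\eps_0$ for the BEC threshold of $(\lambda,\rho)$.

The bound of \cite{CC} states that $\eps_{\rm th}^{\rm c}\le\eps^*$ for $M>q/2$. Here $\eps^*$ is the supremum of the $\eps\in[0,1]$ for which the iterates of
\begin{equation}
\label{eq:h}
h_\eps(x)=\eps\lambda\big(1-\rho(1-x)-x\rho'(1-x)\big),
\end{equation}
started at $x=\eps$, tend to zero.

\section{Scalar Bounds on Density Evolution}
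\label{sec:bounds}

\subsection{Scalar density-evolution equations}

For $1<u<\infty$, let $\phi_u(a)=(u^a-1)/(u-1)$. For $a,b\in[0,1]$ define
\begin{equation}
T_u(a,b)=\phi_u^{-1}\big(\phi_u(a)\phi_u(b)\big),\qquad T_\infty(a,b)=(a+b-1)^+,
\end{equation}
and $S_u(a,b)=1-T_u(1-a,1-b)$. In particular, $S_\infty(a,b)=\min(1,a+b)$. These operations \cite{Frank} are continuous, non-decreasing, commutative and associative, so we may apply them to any number of arguments. We need the following elementary properties.

\begin{lemma}
\label{lem:frank}
\emph{(Properties of the node operations)} Let $1<v\le u\le\infty$.
\begin{enumerate}
\item $S_u(a,b)=a+b-T_u(a,b)$.
\item $T_u(a_1,\dots,a_n)\le T_\infty(a_1,\dots,a_n)+\log_u2$.
\item The difference $e_u=T_u-T_\infty=S_\infty-S_u$ satisfies $0\le e_u(a,b)\le\min(a,b,\log_u2)$. If $a,b\le1/2$, then $e_u(a,b)\le4ab/\ln u$.
\item $T_u(a,b)\le T_v(a,b)\le ab$.
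\end{enumerate}
\end{lemma}
A proof is included in Appendix \ref{app:frank}.

The \textit{$(u,v)$-recursion}, with parameters $\eps,\delta\in[0,1]$, maps the law of a random variable $X\in[0,1]$ to the law $\D X$ of $X'$, where
\begin{align}
Y&=T_v(X_1,\dots,X_{i-1})\quad\text{with probability }\rho_i,\label{eq:de1}\\
X'&=\begin{cases}S_u(\delta,Y_1,\dots,Y_{i-1})&\text{with probability }\eps\lambda_i,\\ 1&\text{with probability }1-\eps.\end{cases}\label{eq:de2}
\end{align}
Subscripts denote independent copies. We set $X^{(0)}=\D0$, which equals $\delta$ with probability $\eps$ and $1$ otherwise, and $X^{(l+1)}=\D X^{(l)}$. On the tree, these rules assign to each node a value that is a function of the pattern.

Let $\preceq$ denote the stochastic order. Since $\D$ is monotone and weakly continuous, $X^{(l)}$ increases to a fixed point $X^{(\infty)}$, and
\begin{equation}
\label{eq:super}
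\D Z\preceq Z\quad\text{implies}\quad X^{(\infty)}\preceq Z.
\end{equation}
We say that the recursion \textit{succeeds} if $X^{(\infty)}\equiv1$. Success is preserved when $\eps$ decreases or $\delta$ increases. The supremum of the successful $\eps\in[0,1]$ is denoted by $\eps_{u,v}(\delta)$. For $\delta=0$ all values are $0$ or $1$, and the recursion is that of the BEC. Thus
\begin{equation}
\label{eq:bec}
\eps_{u,v}(\delta)\ge\eps_{u,v}(0)=\eps_0 .
\end{equation}

\subsection{Information combining over GF($q$)}

Let $W$ be a channel with input in GF($q$) and a finite output alphabet. Let $p$ be the posterior distribution of a uniform input, and define
\begin{equation}
R(W)=\sqrt q\,\E\|p\|_2=\sum_yw(y),\qquad w(y)=\Big(\frac1q\sum_xW(y|x)^2\Big)^{1/2}.
\end{equation}
Then $1\le R(W)\le\sqrt q$, and $2\log R(W)$ is Sibson's information of order two \cite{Sibson}. We call $W$ \textit{symmetric} if for every $a\in\mathrm{GF}(q)$ there is a permutation $\pi_a$ of the outputs with $W(\pi_ay|x+a)=W(y|x)$ for all $x,y$. The first part of the next lemma is a case of the known subadditivity of R\'enyi capacity.

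\begin{lemma}
\label{lem:comb}
\emph{(Combining inequalities)}
\begin{enumerate}
\item If $W$ sends its input through two independent symmetric channels $W_1,W_2$, then $W$ is symmetric and $R(W)\le R(W_1)R(W_2)$.
\item Let independent uniform symbols $x_1,\dots,x_n$ be sent through independent channels $W_1,\dots,W_n$. Let $h_1,\dots,h_n$ be independent uniform non-zero elements. The channel $W$ from $\sum_jh_jx_j$ to the outputs and the $h_j$ satisfies
\begin{equation}
\label{eq:check}
\frac{R(W)-1}{\sqrt q-1}\le\prod_{j=1}^n\frac{R(W_j)-1}{\sqrt q-1}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) The symmetry of $W$ is clear. We omit outputs of probability zero. By symmetry, $\sum_yW_j(y|x)^2/w_j(y)$ does not depend on $x$, so it equals its average over $x$, which is $R(W_j)$. Therefore
\[
\sum_{y_1,y_2}\frac{w(y_1,y_2)^2}{w_1(y_1)w_2(y_2)}=R(W_1)R(W_2)=\sum_{y_1,y_2}w_1(y_1)w_2(y_2),
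\]
and the claim follows from the Cauchy--Schwarz inequality.

2) Let $p_j$ be the posterior of $x_j$, and $r_j=\sqrt q\|p_j\|_2\in[1,\sqrt q]$. The posterior $p$ of the sum has the Fourier transform $\hat p(\xi)=\prod_j\hat p_j(h_j\xi)$. For $\xi\ne0$, the elements $h_j\xi$ are independent and uniform on the non-zero elements. Parseval's identity thus gives
\[
\E_h\big[q\|p\|_2^2\big]=1+(q-1)\prod_j\frac{r_j^2-1}{q-1}.
\]
By Jensen's inequality, $\E_h[\sqrt q\|p\|_2]$ is at most the square root of the right-hand side. As a function of one $r_j$, this square root has the form $(1-b+br_j^2)^{1/2}$ with $b\in[0,1]$, which is convex. It is therefore at most its multilinear interpolation from the corners of $[1,\sqrt q]^n$, namely
\[
1+(\sqrt q-1)\prod_j\frac{r_j-1}{\sqrt q-1}.
\]
Averaging over the independent $r_j$ gives \eqref{eq:check}.
\end{IEEEproof}

\subsection{Upper and lower bounds on the threshold}

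\begin{theorem}
\label{thm:bounds}
\emph{(Scalar bounds)} For every $(\lambda,\rho)$, every prime power $q$ and every $2\le M\le q$,
\begin{equation}
\eps_{q,\infty}(\delta)\le\eps_\bullet(q,M)\le\eps_{\infty,\sqrt q}(\delta).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The sum-product message is supported on the set message. Hence sum-product decoding succeeds whenever the set decoder does. It suffices to prove the lower bound for $\eps_{\rm th}$ and $\eps_{\rm th}^{\rm c}$, and the upper bound for $\eps_{\rm th}^{\rm sp}$ and $\eps_{\rm th}^{\rm c}$. Both proofs condition on the pattern $\omega$ and proceed by induction from the leaves.

\textit{Lower bound.} Subtracting the transmitted codeword does not change cardinalities, so we assume that it is zero. We claim that a node with value $a$ in the $(q,\infty)$-recursion sends a set of expected cardinality at most $q^{1-a}$. This holds at leaves and at unerased nodes. At a check node, independence gives
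\[
\E|\mathrm{CTV}|\le\min\Big(q,\prod_j\E|\mathrm{VTC}_j|\Big),
\]
which is the rule $T_\infty$. The law of a CTV message is invariant under multiplication by non-zero elements. Each non-zero element therefore belongs to it with probability $(\E|\mathrm{CTV}|-1)/(q-1)$. At a partially erased node we obtain
\[
\frac{\E|\mathrm{VTC}|-1}{q-1}=\frac{M-1}{q-1}\prod_j\frac{\E|\mathrm{CTV}_j|-1}{q-1}\le\phi_q(1-\delta)\prod_j\phi_q(1-Y_j),
\]
which is the rule $S_q$. Both steps hold for the cardinality-based process as well. Averaging over $\omega$, the failure probability is at most $\E q^{1-X^{(l)}}-1$, and this tends to zero if the recursion succeeds.

\textit{Upper bound.} For each message, consider the channel $W$ from the symbol it describes to the labels and channel outputs in its subtree. This channel is symmetric: given the labels, we translate the output sets by a fixed codeword of the subtree in which that symbol equals $a$. We claim that $R(W)\le q^{a/2}$ at a node with value $a$ in the $(\infty,\sqrt q)$-recursion. A partial erasure has $R=\sqrt{q/M}=q^{\delta/2}$, and $R\le\sqrt q$ always holds. The first part of Lemma \ref{lem:comb} now gives the rule $S_\infty$, and the second part gives the rule $T_{\sqrt q}$. Averaging over $\omega$, the probability of a correct decision at the root is
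\[
\E\|p\|_\infty\le\E\|p\|_2\le\E q^{(X^{(l)}-1)/2}.
\]
It can tend to one only if the recursion succeeds.

In the cardinality-based process, let $m$ be the random cardinality of a message. We associate with the message the symmetric channel that draws $m$ and outputs a uniform $m$-set containing its input. This channel has $R=\E\sqrt{q/m}$. When such channels are combined at a variable or check node, the posterior $p$ is supported on the intersection or on the sumset, respectively. If this set has cardinality $m'$, then $\sqrt{q/m'}\le\sqrt q\|p\|_2$. The same induction therefore gives $\E m^{-1/2}\le\E q^{(X^{(l)}-1)/2}$ at the root, with the same conclusion.
\end{IEEEproof}

\section{The Threshold over Large Fields}
\label{sec:limit}

We call the $(\infty,\infty)$-recursion the \textit{limit recursion}, and write $\eps_\infty(\delta)=\eps_{\infty,\infty}(\delta)$. Its rules at check nodes and at partially erased variable nodes are
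\begin{equation}
\label{eq:limit}
Y=\Big(1-\sum_j(1-X_j)\Big)^+,\qquad X'=\min\Big(1,\delta+\sum_jY_j\Big).
\end{equation}
Both recursions of Theorem \ref{thm:bounds} approach \eqref{eq:limit} over any fixed number of iterations. A threshold involves infinitely many iterations, so we must also show that success and failure survive small perturbations. We start with success.

\begin{lemma}
\label{lem:lsc}
\emph{(Persistence of success)} If $u_n\to\infty$, where $u_n=\infty$ is allowed, and $\delta_n\to\delta$, then $\liminf_n\eps_{u_n,\infty}(\delta_n)\ge\eps_\infty(\delta)$.
\end{lemma}
\begin{IEEEproof}
For $\delta=0$ this follows from \eqref{eq:bec}. For $\delta>0$, choose a finite $t>1$ with $t^{-\delta/2}\rho'(1)<1/2$. Let $n$ be so large that $u_n\ge t$ and $\delta_n\ge\delta/2$, and track $z=\E\phi_t(1-X)$. At a check node $1-Y\le\sum_j(1-X_j)$, so $\E t^{1-Y}\le\rho(1+(t-1)z)$. At a variable node, Lemma \ref{lem:frank} gives $1-X'\le T_t(1-\delta_n,1-Y_1)$. Since $\phi_t(1-\delta_n)\le t^{-\delta/2}$, the next value of $z$ is at most
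\[
t^{-\delta/2}\,\frac{\rho(1+(t-1)z)-1}{t-1}.
\]
This is at most $z/2$ whenever $z\le z_0$, where $z_0>0$ does not depend on $n$. If $\eps<\eps_\infty(\delta)$, the limit recursion reaches $z<z_0$ after finitely many iterations. By continuity, so does the $n$th recursion for all large $n$, and it then succeeds.
\end{IEEEproof}

\begin{lemma}
\label{lem:usc}
\emph{(Persistence of failure)} Suppose that the limit recursion fails at $(\eps_1,\delta)$ and that $\eps_1<\eps_2\le1$. Then it fails at $(\eps_2,\delta+\gamma)$ for some $\gamma>0$.
\end{lemma}
We prove this lemma in Appendix \ref{app:usc}. The two lemmas lead to the following theorem.

\begin{theorem}
\label{thm:limit}
\emph{(Large-field threshold)} For every fixed $(\lambda,\rho)$, the function $\eps_\infty$ is continuous on $[0,1]$, and
\begin{equation}
\label{eq:uniform}
\lim_{q\to\infty}\ \max_{2\le M\le q}\big|\eps_\bullet(q,M)-\eps_\infty(1-\log_qM)\big|=0 .
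\end{equation}
The two bounds of Theorem \ref{thm:bounds} converge in the same way. In addition, for all $q$ and $M$,
\begin{equation}
\label{eq:shift}
\eps_\bullet(q,M)\le\eps_\infty\big(\min\{1,\ \delta+(d_v-1)\log_q4\}\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The function $\eps_\infty$ is non-decreasing. It is left-continuous by Lemma \ref{lem:lsc} with $u_n=\infty$, and right-continuous by Lemma \ref{lem:usc}.

By Lemma \ref{lem:frank}, using $T_{\sqrt q}$ instead of $T_\infty$ adds at most $\log_q4$ to each of the at most $d_v-1$ inputs of a variable node. These additions can be absorbed into $\delta$. Hence $\eps_{\infty,\sqrt q}(\delta)$ is at most the right-hand side of \eqref{eq:shift}, and \eqref{eq:shift} follows from Theorem \ref{thm:bounds}.

Every sequence $(q_n,M_n)$ with $q_n\to\infty$ has a subsequence along which $\delta_n$ converges to some $\delta$. Along this subsequence, $\liminf\eps_{q_n,\infty}(\delta_n)\ge\eps_\infty(\delta)$ by Lemma \ref{lem:lsc}. By the previous paragraph and continuity, $\limsup\eps_{\infty,\sqrt{q_n}}(\delta_n)\le\eps_\infty(\delta)$. Since also $\eps_\infty(\delta_n)\to\eps_\infty(\delta)$, the uniform convergence follows.
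\end{IEEEproof}

For rational $\delta$ with denominator $b$, the limit recursion has at most $b+1$ message values, regardless of $q$. In the following cases it reduces to a single-letter recurrence.

\begin{corollary}
\label{cor}
\emph{(Single-letter thresholds)} Fix $(\lambda,\rho)$ and an integer $k\ge1$. If $q\to\infty$ and $M=q^{1/k+o(1)}$, then $\eps_\bullet$ tends to the threshold of the recurrence
\begin{equation}
\label{eq:k}
x_{l+1}=\eps\lambda\Big(1-\sum_{i=0}^{k-1}\frac{x_l^i}{i!}\rho^{(i)}(1-x_l)\Big),\qquad x_0=\eps .
\end{equation}
In particular, $\eps_\bullet\to\eps_0$ uniformly over $M>q/2$, and $\eps_\bullet\to\eps^*$ when $M=q^{1/2+o(1)}$. Moreover, for every $q$, we have $\eps_\bullet\le\eps^*$ whenever $M\ge4^{d_v-1}\sqrt q$.
\end{corollary}
\begin{IEEEproof}
Let $\delta=1-1/k$ in \eqref{eq:limit}, and suppose that $X\in\{\delta,1\}$. A check node with $i$ inputs equal to $\delta$ sends $(1-i/k)^+$. A partially erased node sends $\delta$ if all its inputs are zero, and sends $1$ otherwise. Thus $x_l=\Pr(X^{(l)}=\delta)$ obeys \eqref{eq:k}. For $k=2$ this is \eqref{eq:h}, so $\eps_\infty(1/2)=\eps^*$. All claims now follow from Theorem \ref{thm:limit}.
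\end{IEEEproof}

If $\eps_0<1$, then $\eps^*>\eps_0$. Indeed, $h_{\eps_0}(x)<\eps_0\lambda(1-\rho(1-x))\le x$ on $(0,1)$, while $h_{\eps_0}(1)<1$ and $h_{\eps_0}(x)=O(x^2)$, so $\sup_xh_{\eps_0}(x)/x<1$. For every such ensemble and all large $q$, our upper bound is therefore strictly smaller than $\eps^*$ throughout the range $M>q/2$.

\section{The Gain over Full Erasures}
\label{sec:slope}

We now find the rate at which the threshold approaches $\eps_0$ as $\delta\to0$. Let $f(x)=\eps_0\lambda(1-\rho(1-x))$, so that $f(x)\le x$ on $[0,1]$. We call $(\lambda,\rho)$ \textit{non-degenerate} if the following conditions hold:
\begin{enumerate}
\item $\eps_0<1$ and $f'(0)<1$;
\item $f(x)=x$ has exactly one solution $x_*$ in $(0,1]$, and $f''(x_*)<0$.
\end{enumerate}
Conditions of this type are customary in finite-length scaling over the BEC \cite{AMRU}. They imply $x_*<1$ and $f'(x_*)=1$. They also imply that $\lambda$ is not linear, since otherwise $f$ would be concave and $f'(0)\ge1$. With $y_*=1-\rho(1-x_*)$, define
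\begin{equation}
A=\eps_0\lambda''(y_*)\rho'(1-x_*)^2,\qquad B=\eps_0\lambda'(y_*)\rho''(1-x_*).
\end{equation}
Since $f''(x_*)=A-B$, we have $B>A>0$. Put
\begin{equation}
\tau=\frac BA>1,\qquad\kappa=\frac{\ln\tau}{\tau-1}\in(0,1).
\end{equation}

\begin{theorem}
\label{thm:slope}
\emph{(First-order threshold)} For every non-degenerate $(\lambda,\rho)$ there is a constant $C$ such that, for all $q$ and all $\sqrt q\le M<q$,
\begin{equation}
\big|\eps_\bullet(q,M)-\eps_0(1+\kappa\delta)\big|\le C\delta\eta,\qquad\text{where }\ \eta=\frac1{\sqrt{\ln q}}+\sqrt\delta\,\ln\frac1\delta .
\end{equation}
\end{theorem}

For $M<q$ we have $\delta\ge\log_q\frac q{q-1}$. Hence $\delta\to0$ forces $q\to\infty$, and the error term is $o(\delta)$. At a fixed rate, the Shannon limit on $\eps$ is proportional to $1/(1-\delta)=1+\delta+O(\delta^2)$. Iterative decoding thus obtains the fraction $\kappa$ of the corresponding relative gain.

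\begin{example}
Every regular ensemble with $d_v,d_c\ge3$ is non-degenerate. Here $f'(0)=0$, and
\[
\frac{xf'(x)}{f(x)}=\frac{(d_v-1)(d_c-1)}{\sum_{i=0}^{d_c-2}(1-x)^{-i}}
\]
decreases from $d_v-1$ to $0$ on $(0,1)$, with a negative derivative. So $f(x)/x$ has a unique maximizer $x_*\in(0,1)$, and $\eps_0=f(1)<f(x_*)/x_*=1$. The derivative of the displayed function at $x_*$ is $f''(x_*)$, which is therefore negative. We have
\[
\tau=\frac{(d_c-2)\,y_*}{(d_v-2)(d_c-1)(1-y_*)} .
\]
For the $(3,6)$ ensemble, $\eps_0\approx0.4294$, $y_*\approx0.779$, $\tau\approx2.82$ and $\kappa\approx0.570$. If $q=2^m$ and $M=q/2+1$, then
\[
\eps_\bullet=\eps_0+\frac{\eps_0\kappa}{m}+O\big(m^{-3/2}\ln m\big),\qquad\eps_0\kappa\approx0.245,
\]
to be compared with $\eps^*\approx0.720$.
\end{example}

\subsection{The residual recursion}

In the rest of this section and in Appendix \ref{app:step}, the ensemble is non-degenerate, $\delta>0$ is sufficiently small, and
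\[
\eps=\eps_0(1+k\delta),\qquad k\in[0,1].
\]
The pair $(u,v)$ is $(q,\infty)$ or $(\infty,\sqrt q)$. Implied constants depend only on $(\lambda,\rho)$.

Let $x$ be the largest solution of $(1+k\delta)f(x)=x$ in $[0,1]$, which is the limit of the BEC recursion at $\eps$. Let $y=1-\rho(1-x)$, and put
\[
\sigma=1-(1+k\delta)f'(x),\qquad c=\tfrac12(B-A)x_* .
\]
We have $\sigma\ge0$ because $x$ is the largest solution, and $x\to x_*$ from above as $\delta\to0$. Taylor expansion at $x_*$ gives $(B-A)(x-x_*)^2=2k\delta x_*+O(\delta^{3/2})$ and $\sigma=(B-A)(x-x_*)+O(\delta)$. Hence
\begin{equation}
\label{eq:sigma}
x-x_*=O(\sqrt\delta),\qquad\sigma^2=4ck\delta+O(\delta^{3/2}).
\end{equation}

Suppose that $X$ is the mixture of the constant $1$, with weight $1-x$, and a variable $U\in[0,1]$, with weight $x$. The value $1$ is neutral for $T_v$ and absorbing for $S_u$. Therefore $\D X$ is the same mixture with $U$ replaced by $U'$, where
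\begin{equation}
\label{eq:res}
V=T_v(U_1,\dots,U_I),\qquad U'=S_u(\delta,V_1,\dots,V_J),
\end{equation}
and, for $i,j\ge1$,
\[
p_i=\Pr(I=i)=\frac{x^i\rho^{(i)}(1-x)}{i!\,y},\qquad\Pr(J=j)=\frac{\eps\lambda_{j+1}y^j}{x}.
\]
Let $m_1=\E J=\eps y\lambda'(y)/x$ and $m_2=\E J(J-1)=\eps y^2\lambda''(y)/x$. Then
\begin{equation}
\label{eq:coef}
m_1p_1=1-\sigma,\qquad m_2p_1^2=Ax_*+O(\sqrt\delta),\qquad2m_1p_2=Bx_*+O(\sqrt\delta),
\end{equation}
and both $p_1$ and $\Pr(J\ge2)$ are bounded away from zero.

We iterate \eqref{eq:res} from $U^{(0)}\equiv0$, which gives a stochastically increasing sequence $U^{(l)}$. The mixture associated with $U^{(0)}$ is the least fixed point for $\delta=0$, so it lies between $0$ and $X^{(\infty)}$. The mixtures therefore converge to $X^{(\infty)}$, and the $(u,v)$-recursion succeeds if and only if $U^{(l)}\to1$.

Up to second order, the evolution of an average $\E\phi(U)$ depends on the whole law of $U$, through the truncations in \eqref{eq:limit}. For $\phi=\phi_\tau$, the truncation terms of the two node types cancel, and a single-letter recurrence remains.

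\begin{lemma}
\label{lem:step}
\emph{(One iteration near the critical point)} Suppose that $U\preceq U'$. Let $w=\E\phi_\tau(U)$ and $w'=\E\phi_\tau(U')$, and assume that $\Delta=\sqrt\delta+w\le1/2$. Then
\begin{equation}
\label{eq:step}
w'-w=(\kappa-k)\delta+c(w-w_*)^2+O\Big(\frac{\Delta^2}{\sqrt{\ln q}}+\Delta^3\ln\frac1\Delta\Big),
\end{equation}
where $w_*=\sigma/(2c)=O(\sqrt\delta)$.
\end{lemma}
The proof is given in Appendix \ref{app:step}. When $w=O(\sqrt\delta)$, the error term in \eqref{eq:step} is $O(\delta\eta)$.

\subsection{Proof of Theorem \ref{thm:slope}}

It suffices to treat small $\delta$, because $\delta\eta$ is bounded away from zero on every interval $[\delta_0,1/2]$ with $\delta_0>0$. We choose a large constant $C_1$, and take $\delta$ so small that $\kappa\pm C_1\eta\in[0,1]$. By Theorem \ref{thm:bounds}, we have to show that the $(\infty,\sqrt q)$-recursion fails for $k=\kappa+C_1\eta$, and that the $(q,\infty)$-recursion succeeds for $k=\kappa-C_1\eta$.

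\textit{Failure.} The sequence $w_l=\E\phi_\tau(U^{(l)})$ starts at zero and is non-decreasing. Suppose that it exceeds $w_*$, for the first time at iteration $l$. Lemma \ref{lem:step} at iteration $l-1$ gives $w_l-w_{l-1}=O(\delta)$, so $w_l-w_*=O(\delta)$. At iteration $l$ the lemma then gives
\[
w_{l+1}-w_l=-C_1\delta\eta+O(\delta\eta).
\]
This is negative when $C_1$ is large, a contradiction. Thus $w_l\le w_*<1$ for all $l$, and the recursion fails.

\textit{Success.} Let $U$ be the limit of $U^{(l)}$, so that $w'=w$. We first show that $w$ exceeds a positive constant $\bar w$. Fix $K\ge1$, independent of $k$, with $w_*\le K\sqrt\delta/2$. If $w\le K\sqrt\delta$, the right-hand side of \eqref{eq:step} is at least $C_1\delta\eta-O(\delta\eta)$, which is positive. If $K\sqrt\delta<w\le\bar w$, it is at least
\[
\tfrac14cw^2-O\big(w^2/\sqrt{\ln q}+w^3\ln(1/w)\big),
\]
which is positive when $\bar w$ and $\delta$ are small. Both cases contradict $w'=w$, so $w>\bar w$.

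Now suppose that the recursion fails along a sequence of parameters with $\delta_n\to0$. Along a subsequence, the fixed points converge weakly to some $U$ with $\E\phi_\tau(U)\ge\bar w$. Since $q_n\to\infty$, this $U$ is a fixed point of \eqref{eq:res} with $u=v=\infty$, $\delta=0$, $\eps=\eps_0$ and $x=x_*$. Let $X$ be the associated mixture, and $\xi=\Pr(X<1)=x_*\Pr(U<1)$. A variable node has a value below $1$ only if it is partially erased and each of its check nodes has an input below $1$. Hence $\xi\le f(\xi)$, and so $\xi\in\{0,x_*\}$.

If $\xi=x_*$, then $U<1$ almost surely. Let $\beta=\esssup U>0$. With positive probability, $J\ge2$ and $V_1,V_2>\beta/2$. In that event $U'\ge\min(1,V_1+V_2)$ either equals $1$ or exceeds $\beta$, which is impossible.

Thus $\xi=0$, and the positive numbers $z_n=\E(1-X_n^{(\infty)})$ tend to zero. At a partially erased node, Lemma \ref{lem:frank} gives $1-X'\le\prod_j(1-Y_j)$. At a check node, $1-Y\le\sum_j(1-X_j)$. Therefore
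\[
z_n\le\eps_n\lambda\big(\rho'(1)z_n\big)=\big(f'(0)+o(1)\big)z_n,
\]
which contradicts $f'(0)<1$. \hfill\IEEEQED

\section{Conclusion}
\label{sec:conc}

We bounded the QPEC threshold of every LDPC ensemble with uniform edge labels by two scalar density evolutions, and showed that for a fixed ensemble the bounds meet as the field grows. In this limit, the set decoder has the same threshold as sum-product decoding, and the cardinality-based approximation of \cite{CC} is exact. For non-degenerate ensembles, the three thresholds also agree to first order in $\delta$, with the relative slope $\kappa$.

Theorem \ref{thm:bounds} holds for every field, but its tightness is established only asymptotically. We do not claim that it improves on the bounds of \cite{CC} for small $q$. The first-order term remains open for ensembles that are not non-degenerate, such as those with $\lambda(x)=x$. It would also be useful to optimize $\eps_\infty(\delta)$ over the degree distributions at a given rate.

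\appendices

\section{Proof of Lemma \ref{lem:frank}}
\label{app:frank}

Parts 1--3 are immediate for $u=\infty$, so let $u$ be finite. We have
\[
u^{T_u(a,b)}=1+\frac{(u^a-1)(u^b-1)}{u-1}=\frac{u+u^{a+b}-u^a-u^b}{u-1}.
\]
Replacing $(a,b)$ by $(1-a,1-b)$ multiplies the last expression by $u^{1-a-b}$. This proves part 1. Since $\phi_u(a)\le u^{a-1}$,
\[
u^{T_u(a_1,\dots,a_n)}\le1+u^{1-\sum_j(1-a_j)}\le2u^{T_\infty(a_1,\dots,a_n)},
\]
which proves part 2.

From $T_u\ge0$ and $S_u\le1$ we get $e_u\ge0$. Also $e_u\le T_u\le\min(a,b)$, and $e_u\le\log_u2$ by part 2. For $a\le1/2$, convexity gives $u^a-1\le2a(\sqrt u-1)$. Together with $(\sqrt u-1)^2\le u-1$ and $\ln(1+z)\le z$, this yields $T_u(a,b)\le4ab/\ln u$ for $a,b\le1/2$, and proves part 3.

For part 4, let $v<u<\infty$ and $g_u=-\ln\phi_u$. With $z=v^{-a}$ and $r=\log_vu>1$,
\[
\frac{g_v'(a)}{g_u'(a)}=\frac1r\cdot\frac{1-z^r}{1-z},
\]
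which decreases in $a$. As $g_u$ is decreasing, $g_v\circ g_u^{-1}$ is convex. It vanishes at zero, so it is superadditive. For $a,b>0$ we obtain
\[
g_v(T_u(a,b))\ge g_v(a)+g_v(b)=g_v(T_v(a,b)),
\]
that is, $T_u\le T_v$. The remaining claims follow on letting $u\to\infty$ and $v\to1$, since $T_v(a,b)\to ab$ as $v\to1$. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:usc}}
\label{app:usc}

Write $\D_{\eps,\delta}$ for the operator of the limit recursion. Choose a continuity point $\eps\in(\eps_1,\eps_2)$ of the monotone function $\eps\mapsto\E X^{(\infty)}$, and let $X=X^{(\infty)}$ at $(\eps,\delta)$. Then $X\not\equiv1$ and $\delta<1$. We will construct variables $Z_\gamma\in[\delta+\gamma,1]$ such that, as $\gamma\downarrow0$,
\begin{align}
&\liminf\Pr(Z_\gamma=\delta+\gamma)>0,\label{eq:a}\\
&\sup_t\big|\Pr(\D_{\eps,\delta+\gamma}Z_\gamma\le t)-\Pr(Z_\gamma\le t)\big|\to0.\label{eq:b}
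\end{align}
These properties suffice. For small $\gamma$ and all $t\in[\delta+\gamma,1)$, they give
\[
\Pr(\D_{\eps_2,\delta+\gamma}Z_\gamma\le t)=\frac{\eps_2}{\eps}\Pr(\D_{\eps,\delta+\gamma}Z_\gamma\le t)\ge\Pr(Z_\gamma\le t).
\]
Hence $\D_{\eps_2,\delta+\gamma}Z_\gamma\preceq Z_\gamma$, and the recursion fails at $(\eps_2,\delta+\gamma)$ by \eqref{eq:super}.

\subsection{Rational $\delta$}

Let $b$ be the denominator of $\delta$. On the infinite random tree, give each node the increasing limit of its values in the truncated trees. These limits are multiples of $1/b$, they satisfy the recursion at every node, and the root value has the law of $X$. Call a variable node \textit{active} if its value is below $1$. Call a check node \textit{active} if its inputs satisfy $\sum_j(1-X_j)\le1$. The \textit{cluster} of a variable node consists of the variable nodes, itself included, that are reached from it by descending paths of active nodes. An inactive node has an empty cluster. Let $N$ be the size of the root's cluster.

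We claim that $N$ is almost surely finite. Reveal each partially erased node independently with probability $\alpha$. This changes $\eps$ to $(1-\alpha)\eps$ and decreases no value. If a node of the cluster is revealed, its value increases strictly. By \eqref{eq:limit}, a strict increase passes through every active node, so the root value increases by at least $1/b$. An infinite cluster almost surely contains a revealed node. Hence $\E X^{(\infty)}$ increases by at least $\Pr(N=\infty)/b$ for every $\alpha>0$, and the claim follows from the choice of $\eps$.

Put $Z_\gamma=\min(1,X+\gamma N)$, and define it in the same way at every variable node. It lies in $[\delta+\gamma,1]$, because $X\ge\delta$ and $N\ge1$ whenever $X<1$. Fix a tree whose clusters are finite, and apply the rules with parameter $\delta+\gamma$ to the values $Z_\gamma$ of the root's grandchildren. For all small $\gamma$, an inactive check node still sends $0$, and the output of an active one increases by $\gamma$ times the total cluster size of its children. The output at the root is therefore $X+\gamma N$. Thus the total variation distance between $\D_{\eps,\delta+\gamma}Z_\gamma$ and $Z_\gamma$ tends to zero, which gives \eqref{eq:b}.

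With positive probability the root's cluster is non-empty. Consider one of its deepest nodes. An active check node directly below this node would have only inputs equal to $1$, and would make the node inactive. All these check nodes are therefore inactive, and the node has value $\delta$ and cluster size $1$. Every subtree rooted at a variable node has the law of the whole tree, so $\Pr(X=\delta,N=1)>0$. This gives \eqref{eq:a}.

\subsection{Irrational $\delta$}

We first show that $\Pr(X=\delta)>0$. Let $\beta=\esssup(1-X)>0$. If $(d_c-1)\beta>1$, then $\Pr(Y=0)>0$, and the claim follows. If $(d_c-1)\beta=1$, then the essential infimum of $Y$ is zero, so $\beta=1-\delta$, contrary to the irrationality of $\delta$. If $(d_c-1)\beta<1$, choose $r>1$ with $r(d_c-1)\beta\le1$, and let $Z=1-r(1-X)$. With inputs distributed as $X$ or as $Z$, no truncation occurs at check nodes. A partially erased node of degree $i$ then has
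\[
1-X'=\Big(\sum_j(1-X_j)-(i-2+\delta)\Big)^+,
\]
where the sum is over its grandchildren. Multiplying every $1-X_j$ by $r$ multiplies this expression by at least $r$. Hence $\D_{\eps,\delta}Z\preceq Z$, and $X\preceq Z$ by \eqref{eq:super}. This contradicts $\E Z<\E X$.

Let $G$ be the rational span of $1$, $\delta$ and the atoms of $X$. It is a countable set. Since $\delta$ is irrational, there is a $\mathbb Q$-linear map $\nu:G\to\mathbb Q$ with $\nu(1)=0$ and $\nu(\delta)=1$. Set $\nu=0$ outside $G$. Let $\psi_\gamma(a)$ be the point of $[\delta+\gamma,1]$ nearest to $a+\gamma\nu(a)$, and put $Z_\gamma=\psi_\gamma(X)$. Since $\psi_\gamma(\delta)=\delta+\gamma$, property \eqref{eq:a} holds.

Call a random variable $\xi$, together with perturbations $\xi_\gamma$, \textit{consistent} if
\begin{itemize}
\item $\xi$ has no atoms outside $G$;
\item $\xi_\gamma\to\xi$ almost surely;
\item almost surely on the event $\{\xi\in G\}$, we have $\xi_\gamma=\xi+\gamma\nu(\xi)$ for all small $\gamma$.
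\end{itemize}
Unperturbed integers are consistent. So are $\delta$ with the perturbations $\delta+\gamma$, and $X$ with the perturbations $\psi_\gamma(X)$. A sum of independent consistent variables is consistent, because it almost surely lies in $G$ only if all the summands do. Truncation at $0$ or at $1$ also preserves consistency. In the boundary cases $\xi=0$ and $\xi=1$, this follows from $\nu(0)=\nu(1)=0$.

Apply one iteration with parameter $\delta$ to independent copies $X_j$, obtaining $X'$, which has the law of $X$. On the same pattern, apply one iteration with parameter $\delta+\gamma$ to $\psi_\gamma(X_j)$, obtaining $X'_\gamma$. By the above, $X'$ with the perturbations $X'_\gamma$ is consistent. Hence $\Pr(X'\in G,\ X'_\gamma\ne\psi_\gamma(X'))\to0$. On the event $\{X'\notin G\}$, both $X'_\gamma$ and $\psi_\gamma(X')$ converge to $X'$, which has no atoms there. Their distribution functions restricted to this event therefore converge uniformly to the same limit. This proves \eqref{eq:b}. \hfill\IEEEQED

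\section{Proof of Lemma \ref{lem:step}}
\label{app:step}

Write $\phi=\phi_\tau$, extended to $[0,\infty)$ by the same formula, and let
\[
\Omega(z)=\phi\big((z-1)^+\big),\qquad\mathcal E=\frac{\Delta^2}{\sqrt{\ln q}}+\Delta^3\ln\frac1\Delta .
\]
The function $\phi$ is convex with $\phi'(0)=\kappa$, so $\kappa a\le\phi(a)\le a$ on $[0,1]$. In particular $\E U=O(\Delta)$, and $\Omega(a+b)\le ab$ for $a,b\in[0,1]$. By Lemma \ref{lem:frank}, $V\le U_1\cdots U_I$ and $U'\le\delta+\sum_jV_j$.

\subsection{A tail bound}

For $s>0$, let $g=\E(1-e^{-sU})$ and $g_V=\E(1-e^{-sV})$. Separating the cases $I=1$ and $I\ge2$ gives
\[
p_1g\le g_V\le p_1g+s(\E U)^2 .
\]
We have $1-(1-z)^j\le jz-z^2$ for $j\ge2$ and $z\in[0,1]$. Since $U\preceq U'$,
\[
g\le1-e^{-s\delta}\,\E(1-g_V)^J\le s\delta+m_1g_V-\Pr(J\ge2)\,g_V^2 .
\]
Using $m_1p_1\le1$, we obtain $\Pr(J\ge2)\,p_1^2g^2\le s\delta+m_1s(\E U)^2$. Thus $g=O(\Delta\sqrt s)$, and the choice $s=1/t$ yields
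\begin{equation}
\label{eq:tail}
\Pr(U>t)=O\big(\Delta/\sqrt t\big),\qquad0<t\le1 .
\end{equation}

Call a variable in $[0,1]$ \textit{thin} if it satisfies \eqref{eq:tail}. The variables $U$ and $V$ are thin, and so is the constant $\delta$. Applying $S_u$ to a bounded number of thin variables gives a thin variable. For independent thin $Z,Z'$ and any $r\ge\sqrt q$,
\begin{equation}
\label{eq:thin}
\E Z=O(\Delta),\qquad\E\min(Z,Z')=O\Big(\Delta^2\ln\frac1\Delta\Big),\qquad\E e_r(Z,Z')=O\Big(\frac{\Delta^2}{\sqrt{\ln q}}\Big).
\end{equation}
The first two estimates follow by integrating the tail probabilities, which for the minimum are at most $\min(1,O(\Delta^2/t))$. For the third we use part 3 of Lemma \ref{lem:frank}. The event $Z,Z'\le1/2$ contributes $O(\Delta^2/\ln q)$. The event $Z>1/2$ contributes at most
\[
\Pr(Z>1/2)\,\E\min(Z',\log_r2)=O\big(\Delta^2\sqrt{\log_r2}\big),
\]
and the same holds for $Z'>1/2$.

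\subsection{Check nodes}

Let $\zeta=\E\Omega(U_1+U_2)$, so that $\zeta=O(\Delta^2)$. When $I=2$, replacing $T_v$ by $T_\infty$ changes $\E\phi(V)$ by $O(\mathcal E)$, according to \eqref{eq:thin}. The event $I\ge3$ contributes $O(\Delta^3)$. Hence
\begin{equation}
\label{eq:c1}
\E\phi(V)=p_1w+p_2\zeta+O(\mathcal E).
\end{equation}
Next, $\Omega(V_1+V_2)\le V_1V_2$. Unless $I=1$ for both copies, this is bounded by a product of three independent copies of $U$. Hence
\begin{equation}
\label{eq:c2}
\E\Omega(V_1+V_2)=p_1^2\zeta+O(\Delta^3).
\end{equation}

\subsection{Variable nodes}

Condition on $J$. Put $a_0=\delta$, $a_j=V_j$ for $1\le j\le J$, and $\Sigma=\sum_ja_j$. Since $S_\infty$ is $1$-Lipschitz in each argument, induction gives
\[
0\le\min(1,\Sigma)-U'\le\sum_{j=1}^Je_u\big(S_u(a_0,\dots,a_{j-1}),a_j\big).
\]
By \eqref{eq:thin}, we may replace $U'$ by $\min(1,\Sigma)$ at a cost of $O(\mathcal E)$ in $w'$. We use the identity
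\begin{equation}
\label{eq:id}
\phi(\min(1,\Sigma))=\phi(\Sigma)-\tau\,\Omega(\Sigma).
\end{equation}

For the first term, $1+(\tau-1)\phi(\Sigma)=\prod_j\big(1+(\tau-1)\phi(a_j)\big)$. We expand the product and use $\phi(\delta)=\kappa\delta+O(\delta^2)$ and $\delta\le\Delta^2$ to get
\begin{equation}
\label{eq:v1}
\E\phi(\Sigma)=\kappa\delta+J\,\E\phi(V)+\binom J2(\tau-1)\big(\E\phi(V)\big)^2+O(\Delta^3).
\end{equation}

For the second term, we claim that
\begin{equation}
\label{eq:pairs}
\Big|\Omega(\Sigma)-\sum_{i<j}\Omega(a_i+a_j)\Big|=O\Big(\sum_{i,j,n\text{ distinct}}a_i\min(a_j,a_n)\Big).
\end{equation}
The left-hand side is zero for $J=1$. For $J\ge2$, let $a_{(1)}\ge a_{(2)}\ge a_{(3)}$ be the three largest entries. Then $\Omega(\Sigma)-\Omega(a_{(1)}+a_{(2)})=O(a_{(3)})$, and every other pair contributes at most $a_{(3)}$. Moreover, all terms on the left vanish unless $a_{(1)}>1/d_v$. The left-hand side is thus $O(a_{(1)}a_{(3)})$, which proves \eqref{eq:pairs}.

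By \eqref{eq:thin}, the right-hand side of \eqref{eq:pairs} has expectation $O(\mathcal E)$. The pairs that contain $a_0$ contribute $O(\Delta^3)$, since $\Omega(\delta+V)\le\delta V$. Therefore
\begin{equation}
\label{eq:v2}
\E\Omega(\Sigma)=\binom J2\E\Omega(V_1+V_2)+O(\mathcal E).
\end{equation}

\subsection{Cancellation of the truncation terms}

Substitute \eqref{eq:v1} and \eqref{eq:v2} into \eqref{eq:id}, average over $J$, and apply \eqref{eq:c1} and \eqref{eq:c2}. The result is
\[
w'=\kappa\delta+m_1p_1w+\tfrac12m_2p_1^2(\tau-1)w^2+\big(m_1p_2-\tfrac12\tau m_2p_1^2\big)\zeta+O(\mathcal E).
\]
By \eqref{eq:coef} and $\tau=B/A$, the coefficient of $\zeta$ is $O(\sqrt\delta)$, and the coefficient of $w^2$ is $c+O(\sqrt\delta)$. Hence
\[
w'-w=\kappa\delta-\sigma w+cw^2+O(\mathcal E)=\kappa\delta-\frac{\sigma^2}{4c}+c(w-w_*)^2+O(\mathcal E).
\]
Together with \eqref{eq:sigma}, this is \eqref{eq:step}. \hfill\IEEEQED

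\end{document}
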